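# On the Number of Noise Channels in LPV-SS Models: One Extra Channel Suffices for Stable Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear parameter-varying (LPV) state-space (SS) model with general noise depends statically on the scheduling signal, but uses up to $n+n_y$ scalar white noises, where $n$ is the order and $n_y$ the number of outputs. Its innovation form uses only $n_y$, but in general depends on the entire past of the scheduling. We ask how many noises are needed to reproduce the output law exactly, along every scheduling trajectory, with finite scheduling memory. For a finite scheduling set, we prove that every exponentially stable model is equivalent to a stable static model with $n_y+1$ noises, at the cost of additional states. For any scheduling set, and for stable observable systems with non-singular noise covariance and invertible decorrelated state matrix, we prove that $n_y$ noises suffice if and only if the frozen algebraic Riccati equations have a common solution. Otherwise, neither additional states nor a finite window of the scheduling can help. For such systems with finitely many modes, the minimal number is thus known exactly, and it is almost always $n_y+1$. A spectral factorization theorem for switched systems follows. Finally, we give an affine system, scheduled on an interval, that needs all $n+n_y$ noises if the coefficient functions must be analytic.

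*Index Terms:* Linear parameter-varying system, switched system, innovation form, spectral factorization, stochastic realization.

## I. Introduction

The noise acting on a system usually has many sources, and a model should describe their joint effect with as few as possible. For a stable *linear time-invariant* (LTI) system with $n_y$ outputs, any number of white noises can be merged into $n_y$ without changing the law of the output. This follows from spectral factorization, or from the steady-state Kalman filter [2]–[4]. It justifies the use of the innovation form in identification. The same form, with a static gain, has been adopted for *linear parameter-varying* (LPV) *state-space* (SS) models, e.g., in [5].

Cox and Tóth [1] observed that the justification does not carry over, because the LPV Kalman gain depends rationally on the whole past of the scheduling signal. They proposed to truncate this dependence, and showed by an example that dynamic dependence can sometimes be exchanged for additional states (see also [6]). When an exact exchange is possible was left open. Stochastic realization theory [7]–[9] provides static innovation forms, but their noise is only required to be white after averaging over a random scheduling process. Time-varying factorization [10] is exact along each trajectory, but its factors depend on an infinite part of that trajectory. Path-dependent matrix inequalities [11] have finite memory, but they are strict, which corresponds to keeping all $n+n_y$ noises. To our knowledge, the number of noises needed by an exact model with finite memory has not been determined.

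In this paper, we first define the models to be compared (Sec. II). We then show that $n_y+1$ noises and static dependence suffice for every stable system with a finite scheduling set (Sec. III). This needs no rank, observability, or quadratic stability assumption. Next, under regularity conditions and for any scheduling set, we characterize the systems for which $n_y$ noises suffice (Sec. IV). Lastly, we derive a spectral factorization theorem and examine infinite scheduling sets (Sec. V).

## II. Preliminaries

### Notation

For a symmetric matrix $X$, we write $X[\lambda]=\lambda^\top X\lambda$, and we identify a quadratic form with its matrix. The pseudo-inverse is $X^\dagger$, and $X^{1/2}$ is the symmetric square root of $X\succeq0$. A matrix is *Schur* if its spectral radius is less than one. Time intervals are intervals of integers.

*White noise* means a sequence of independent standard Gaussian vectors. Its scalar components are *channels*, and the value of one channel at one time is a *sample*. A *word* is a finite sequence of scheduling values, called *letters*. It has *period* $q\ge1$ if any two of its letters that are $q$ positions apart are equal.

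### A. The LPV-SS representation with general noise

Let $\mathbb P$ be a set with at least two elements, and let $p\in\mathbb P^{\mathbb Z}$ be an arbitrary deterministic scheduling trajectory. The data-generating system is

$$
x_{t+1}=A(p_t)x_t+G(p_t)w_t,\qquad y_t=C(p_t)x_t+H(p_t)w_t, \tag{1}
$$

where $x_t\in\mathbb R^n$ with $n\ge1$, $y_t\in\mathbb R^{n_y}$, $w$ is white noise with $n_w$ channels, and the matrix functions are bounded. Define

$$
\Sigma=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}=\begin{bmatrix}G\\H\end{bmatrix}\begin{bmatrix}G\\H\end{bmatrix}^\top .
$$

This is the general noise structure of [1], with the process and measurement noise stacked and normalized. A control input is omitted, since it only affects the mean and can be restored by a parallel connection. If $\mathbb P$ is finite, then (1) is a switched system, and every matrix function on $\mathbb P$ is affine in the indicator functions of the modes.

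Throughout, (1) is assumed to be *stable*: there are $c>0$ and $\rho\in(0,1)$ such that $\|A(p_{t-1})\cdots A(p_s)\|\le c\rho^{t-s}$ for all $p$ and all $t\ge s$. In contrast to [1], the system is started in the infinite past.

### B. Equivalent noise models

A *model* with $m$ channels is a system

$$
\hat x_{t+1}=\hat A_t\hat x_t+\hat G_te_t,\qquad \hat y_t=\hat C_t\hat x_t+\hat H_te_t \tag{2}
$$

of any finite order $\hat n$, driven by white noise $e_t\in\mathbb R^m$. Its coefficients are bounded functions of a finite window $(p_{t-\tau},\dots,p_{t+\tau})$, and these functions do not depend on $t$. The model is *static* if $\tau=0$. Stability is defined as for (1). A stable model is *equivalent* to (1) if $\hat y$ and $y$ have the same law for every $p$. No minimum-phase property is required.

Output laws can be compared through the dual system. For a finitely supported sequence $\eta_t\in\mathbb R^{n_y}$, let

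$$
\lambda_t=A(p_t)^\top\lambda_{t+1}+C(p_t)^\top\eta_t, \tag{3}
$$

with $\lambda_t=0$ for large $t$. The coefficient vector of $w_t$ in $\sum_s\eta_s^\top y_s$ is $G(p_t)^\top\lambda_{t+1}+H(p_t)^\top\eta_t$. Hence, if $c_t(\lambda,\eta)$ is the quadratic form with matrix $\Sigma(p_t)$, the variance of $\sum_s\eta_s^\top y_s$ is

$$
\Lambda_p(\eta)=\sum_{t\in\mathbb Z}c_t(\lambda_{t+1},\eta_t). \tag{4}
$$

For a sequence of symmetric matrices $X_t$, define

$$
\phi_t(\lambda,\eta)=c_t(\lambda,\eta)+X_t[A(p_t)^\top\lambda+C(p_t)^\top\eta]-X_{t+1}[\lambda]. \tag{5}
$$

With all coefficients evaluated at $p_t$, its matrix is

$$
\begin{bmatrix}Q+AX_tA^\top-X_{t+1}&S+AX_tC^\top\\(S+AX_tC^\top)^\top&R+CX_tC^\top\end{bmatrix}. \tag{6}
$$

If $X_t$ is bounded, then replacing $c_t$ by $\phi_t$ does not change (4), because the added terms telescope.

For finite $\mathbb P$, we will construct static models from their impulse responses. A *machine* consists of a finite set of control states and a register in a finite-dimensional vector space, both with fixed initial values. On reading a letter, it emits a linear function of the register, applies a linear map to the register, and changes its control state. All three actions are determined by the letter and the current control state.

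**Lemma 1.** *Let $\mathbb P$ be finite, and let $\mathcal P\subseteq\mathbb P^{\mathbb Z}$ be a shift-invariant set in which every word occurs. For $p\in\mathcal P$, let $\tilde y_t=\sum_{s\le t}W_p(t,s)e_s$, where $e$ has $m$ channels and $W_p(t,s)$ decays exponentially in $t-s$, uniformly in $p$. Suppose that, for some $\tau$, each column of $W$ has a machine which, started at any time $s-\tau$, emits that column of $W_p(t,s)$ on reading $p_t$, and emits zero for $t<s$.*

*Then there is a stable static model with $m$ channels whose output has the law of $\tilde y$ for all $p\in\mathcal P$. Moreover, two stable models with the same output law on $\mathcal P$ are equivalent.*

*Proof.* See the Appendix. ∎

In particular, for finite $\mathbb P$, a stable model that depends only on $p_{t-\tau},\dots,p_t$ can be made static without adding channels: the control state stores the window.

## III. Sufficiency of One Additional Noise Channel

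In this section, we show that one scalar noise, added to the $n_y$ noises of an innovation form, is enough to remove all dynamic dependence.

**Theorem 1.** *Let $\mathbb P$ be finite and let (1) be stable. Then (1) is equivalent to a stable static model with $n_y+1$ channels.*

The proof occupies the rest of the section. We may assume $n_w>n_y$. Split the new noise as $e_t=(e'_t,e''_t)\in\mathbb R^{n_y}\times\mathbb R$.

Suppose that the time axis is cut into finite segments. Then $y$ is the sum of the independent responses to the noise in the individual segments. The response to a segment $[a,b)$ vanishes before $a$ and is a free response from time $b$ on. It is therefore determined by

$$
(y_a,\dots,y_{b-1},x_b),\quad\text{computed from }x_a=0. \tag{7}
$$

We will reproduce the law of (7) for each segment, using disjoint sets of samples of $e$.

For a segment of length at least $n$, run the innovation recursion [1, Lem. 1], [3] from $P_a=0$:

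$$
\begin{aligned}
\Omega_t&=CP_tC^\top+R,\qquad K_t=(AP_tC^\top+S)\Omega_t^\dagger,\\
P_{t+1}&=AP_tA^\top+Q-K_t\Omega_tK_t^\top .
\end{aligned}
$$

The innovations are independent with covariances $\Omega_t$. The final estimation error is independent of them and has covariance $P_b$. Hence, the law of (7) is reproduced by

$$
\begin{aligned}
\check x_{t+1}&=A(p_t)\check x_t+K_t\Omega_t^{1/2}e'_t,\qquad \check x_a=0,\\
\tilde y_t&=C(p_t)\check x_t+\Omega_t^{1/2}e'_t,\\
\tilde x_b&=\check x_b+P_b^{1/2}(e''_{b-n},\dots,e''_{b-1})^\top .
\end{aligned} \tag{8}
$$

Thus the extra channel collects $n$ samples, which are spent to reset the Riccati recursion. If the segments have bounded length, the recursion has finite memory.

The difficulty is that a model has no clock, so the cuts must be read from $p$. This cannot be done on long stretches where $p$ is constant or has a period less than $n$. We first isolate these stretches, using the marker construction of Krieger [12], and then treat them differently.

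Call a time $t$ *quiet* if the word $p_{t-2n+1}\cdots p_t$ has a period less than $n$, and *active* otherwise. Let $\mathcal P$ be the set of trajectories whose runs of consecutive quiet times are all finite. A word of $2n-1$ equal letters followed by a different letter ends at an active time. Hence, every word occurs in $\mathcal P$.

**Lemma 2.** *Let $\ell\ge n$. There are integers $L,\tau_0$ and, for every $p\in\mathcal P$, a partition of $\mathbb Z$ into finite segments, called ordinary or periodic, such that:*

1. *Every ordinary segment has length between $n$ and $L$.*
2. *On a periodic segment, $p$ is an initial part of $vvv\cdots$ for a word $v$ of length $q<n$. The preceding segment is ordinary and has length at least $\ell$.*
3. *By a rule independent of $t$, the letters $p_{t-\tau_0},\dots,p_t$ determine whether a segment starts at $t$, and the type of the segment containing $t$. For a periodic segment, they also determine $v$ and the position of $t$ in the segment modulo $q$.*

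*Proof.* List the $J$ words of length $2n$ that have no period less than $n$. At stage $j=1,\dots,J$, *mark* every time at which the $j$th word ends, unless a time at distance less than $n$ was marked at an earlier stage. Two occurrences of the same listed word are at least $n$ apart. Therefore, marked times are active and pairwise at least $n$ apart, and every active time is at distance less than $n$ from a marked one. Whether $t$ is marked depends only on the $p_s$ with $|s-t|<D$, where $D=(J+2)n$.

Next, let $[\alpha,\beta]$ be a maximal run of quiet times. A word of length at least $q+q'$ with periods $q$ and $q'$ has period $\gcd(q,q')$ [15]. The windows of two consecutive quiet times overlap in $2n-1$ letters, so they have the same least period $q$. Hence, $p$ has period $q$ on $[\alpha-2n+1,\beta]$, and its subwords of length $q$ there are $q$ distinct rotations of one word. Let $v$ be the lexicographically least of them. Call $t\in[\alpha,\beta]$ *aligned* if $p_{t-q}\cdots p_{t-1}=v$. Every $q$th time of the run is aligned.

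Start a new segment at the following times:

- at $t+D$, for every marked time $t$;
- for every maximal quiet run with an aligned time in $[\alpha+D+\ell,\beta]$, at the first such time $\gamma$ and at $\beta+1$.

There is no cut of the first kind in $[\alpha+D,\beta+D]$. Consequently, $[\gamma,\beta]$ is a segment, which we call periodic. The segment before it has length at least $\ell$, and the one after it has length at least $D$. All segments not of the form $[\gamma,\beta]$, including these two, are called ordinary. As cuts of the first kind are at least $n$ apart, this proves 2) and the lower bound in 1).

Suppose that an ordinary segment $[a,b)$ has length at least $L=D+\ell+3n$. No time in $(a-D,b-D)$ is marked, so $[a-D+n,\,b-D-n]$ lies in a maximal quiet run $[\alpha,\beta]$. Since

$$
\alpha+D+\ell+n\le a+\ell+2n\le b-D-n\le\beta,
$$

the time $b-D-n\in[a,b)$ belongs to a periodic segment. This contradiction proves 1).

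Finally, a cut of the first kind is determined by the $2D$ letters before it. A time $t$ lies in a periodic segment exactly when there is an aligned $t'\in(t-n,t]$ such that all of $[t'-D-\ell,t]$ is quiet. Cuts of the second kind occur where this property changes. This proves 3). ∎

On a periodic segment, the system is LTI after lifting. The next lemma splits its noise into a part that reaches the output and a part that does not. Such splittings are classical in LTI stochastic realization [4].

**Lemma 3.** *Let $v$ be a word of length $q$, let $p_0p_1\cdots=vvv\cdots$, and let $x_0=0$. Write $\mathbf w_j=(w_{jq},\dots,w_{jq+q-1})$. There is an orthogonal matrix $O$ such that the recursion*

$$
\begin{bmatrix}\nu_{j+1}\\ \mathbf w_j\end{bmatrix}
=O\begin{bmatrix}\nu_j\\f_j\\g_j\end{bmatrix},
\qquad f_j\in\mathbb R^{qn_y},\quad g_j\in\mathbb R^{q(n_w-n_y)}, \tag{9}
$$

*has the following properties:*

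1. *The block $O_{11}$ mapping $\nu_j$ to $\nu_{j+1}$ is Schur.*
2. *If $\nu_0$ and all $f_j,g_j$ are independent standard Gaussian vectors, then $\mathbf w$ is white noise.*
3. *If $\nu_0=0$ and $f=0$, then $y_t=0$ for all $t\ge0$, whatever $g$ is.*

*Proof.* Let $T$ be the $qn_y\times qn_w$ transfer matrix of the lifted system. By the Smith form, there is a real matrix $Z$ with $q(n_w-n_y)$ columns, polynomial in $z^{-1}$ and of full column rank on the unit circle, such that $TZ=0$.

Since $Z^*Z\succ0$ on the circle, LTI spectral factorization [2], [3] gives $Z^*Z=Y^*Y$ there, with $Y$ square, real and rational, and with $Y$ and $Y^{-1}$ causal and stable. Thus $ZY^{-1}$ is causal, stable, isometric on the circle, and annihilated by $T$. Take a minimal realization of $ZY^{-1}$ with identity observability Gramian. Its state matrix is Schur, and its system matrix has orthonormal columns [16, Ch. 21]. Use these as the columns of $O$ that multiply $\nu_j$ and $g_j$, and complete them to an orthogonal matrix with $qn_y$ further columns.

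Properties 1) and 3) hold by construction. By orthogonality and induction on $j$, the vector $(\nu_{j+1},\mathbf w_j,\dots,\mathbf w_0)$ is standard Gaussian, which gives 2). ∎

The noise $g$ cannot be discarded: it moves the state, and it may become visible when the periodic stretch ends. However, only its accumulated effect at that single time matters. We generate this effect from one channel by grouping samples *backwards from the end of the segment*.

For $\nu_0=0$ and $f=0$, let $\xi_j=(x_{jq},\nu_j,g_j)\in\mathbb R^N$. Then, for constant matrices $F,B,E_i$,

$$
\xi_j=F\xi_{j-1}+Bg_j,\quad \xi_{-1}=0,\qquad x_{jq+i}=E_i\xi_j\quad(1\le i\le q).
$$

The matrix $F$ is Schur, because it is block triangular with diagonal blocks $A(p_{q-1})\cdots A(p_0)$, $O_{11}$, and $0$.

Consider a periodic segment $[a,b)$ of length $(M-1)q+i$, where $1\le i\le q$. The contribution of $g$ to (7) is $(0,\dots,0,E_i\xi_{M-1})$. It is independent of the contribution of $(\nu_0,f)$, and $\xi_{M-1}$ has covariance

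$$
\Gamma_M=\sum_{j=0}^{M-1}F^jBB^\top(F^j)^\top .
$$

Write $M=kN+M'$ with $0\le M'<N$. Then

$$
\Gamma_M=\sum_{l=0}^{k-1}F^{lN}\Gamma_N(F^{lN})^\top+F^{kN}\Gamma_{M'}(F^{kN})^\top .
$$

Put $\zeta_j=e''_{a+jq}$ and $\theta_l=(\zeta_{M-1-lN},\dots,\zeta_{M-(l+1)N})^\top$. If $\theta_*\in\mathbb R^N$ is a further independent standard Gaussian vector, then

$$
\tilde\xi=\sum_{l=0}^{k-1}F^{lN}\Gamma_N^{1/2}\theta_l+F^{kN}\Gamma_{M'}^{1/2}\theta_* \tag{10}
$$

has the law of $\xi_{M-1}$. Hence, the law of (7) is reproduced by running (1) and (9) with $g=0$, and adding $E_i\tilde\xi$ to the state at time $b$.

To complete the proof of Thm. 1, we allocate the samples and apply Lem. 1. Fix the above matrices for each of the finitely many words $v$ of length less than $n$. Let $\sigma$ be an upper bound on $\dim\nu_0+qn_y+N$ over these words, and apply Lem. 2 with $\ell=n+\sigma$.

On an ordinary segment, use (8). On a periodic segment $[a,b)$, use (9) and (10) with the following samples:

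- For $j\ge1$, $f_j$ consists of the samples of $e'$ in the preceding period $[a+(j-1)q,\,a+jq)$.
- The vectors $\nu_0,f_0,\theta_*$ are taken, in a fixed order, from the samples of $e''$ in $[a-n-\sigma,\,a-n)$.

The latter samples lie in the preceding ordinary segment and are not used by (8). So no sample is used twice. Continue each segment by its free response and add the results. This gives a process $\tilde y_t=\sum_{s\le t}W_p(t,s)e_s$ with the law of $y$, for every $p\in\mathcal P$.

It remains to give a machine for a sample drawn at time $s$. Its control state stores a bounded number of recent letters, so by Lem. 2 it recognizes each cut on reading the letter at that cut. Take $\tau$ and this storage large enough that, at time $s$, the machine knows the following. In an ordinary segment, it knows all letters since the start of the segment. In period $j$ of a periodic segment, it knows $v$, the phase, and $\min(j,N)$.

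After a bounded wait, during which it emits zero, the machine therefore knows which of the following cases applies. A register coordinate equal to one is used to load constant vectors.

1. *The sample is used in (8).* A sample of $e'$ emits a column of $\Omega_s^{1/2}$ at time $s$, and starts a free response at time $s+1$ from the corresponding column of $K_s\Omega_s^{1/2}$. A sample of $e''$ starts a free response at time $b$ from a column of $P_b^{1/2}$. Only finitely many such columns occur. In a free response, reading $\pi$ emits $C(\pi)x$ and replaces the register $x$ by $A(\pi)x$.

2. *The sample is a component of $\nu_0$ or $f_j$.* The register holds its contribution to $(x,\nu,\mathbf w)$ and follows (1) and (9), with the phase in the control state. At the end of the segment, $\nu$ and $\mathbf w$ are dropped and $x$ continues as a free response.

3. *The sample is $\zeta_j$.* Write the number of periods begun after period $j$ as $lN+r$, with $0\le r<N$. The control state holds $r$. The register holds $F^{lN}$ and is multiplied by $F^N$ whenever $r$ returns to zero. Nothing is emitted until the segment ends. The sample occurs in (10) exactly when $j\ge N-1-r$ at that moment, which the control state can decide. If so, a free response starts from $E_iF^{lN}$ times column $r+1$ of $\Gamma_N^{1/2}$.

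4. *The sample is a component of $\theta_*$.* Likewise, the control state holds $M'$ and the register holds $F^{kN}$. At the end of the segment, a free response starts from the corresponding column of $E_iF^{kN}\Gamma_{M'}^{1/2}$.

5. *The sample is unused.* The machine emits zero.

In each case, the response consists of a bounded wait, possibly a stretch governed by powers of one of finitely many Schur matrices, and a free response of the stable system (1). Hence, $W_p(t,s)$ decays exponentially, uniformly in $p$. Lem. 1 now gives the required model, which proves Thm. 1. ∎

## IV. Necessity of the Additional Channel

We now let $\mathbb P$ be arbitrary and determine when the extra channel can be omitted. Call the stable system (1) *regular* if:

- $\Sigma(\pi)\succ0$ for all $\pi\in\mathbb P$;
- the decorrelated state matrix $\bar A=A-SR^{-1}C$ is invertible for all $\pi\in\mathbb P$;
- it is observable, i.e., no nonzero initial state has zero free output along every trajectory.

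These three conditions follow from the assumptions (5f)–(5h) of [1]. With the coefficients evaluated at $\pi$, define

$$
\operatorname{Ric}_\pi(X)=AXA^\top+Q-(AXC^\top+S)(CXC^\top+R)^{-1}(AXC^\top+S)^\top .
$$

**Theorem 2.** *Let (1) be stable and regular. Every equivalent stable model has at least $n_y$ channels, and the following statements are equivalent:*

*(a) There is an equivalent stable model with $n_y$ channels, of any order and with any finite window.*

*(b) There is an equivalent static model with $n_y$ channels and the same $A$ and $C$.*

*(c) There is one symmetric matrix $X$ such that, for all $\pi\in\mathbb P$,*

$$
C(\pi)XC(\pi)^\top+R(\pi)\succ0,\qquad \operatorname{Ric}_\pi(X)=X. \tag{11}
$$

For minimal LTI factors, the number of noise inputs is governed by the rank of a matrix of the form (6), see [4]. The next lemma extends this to models of arbitrary order. It shows that additional states can move rank from one time to another, but cannot lower its average. Call a trajectory *observable* if, from every starting time, each nonzero state has a nonzero free output along it.

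**Lemma 4.** *Let (2) be stable and equivalent to (1). Along every observable trajectory, there are symmetric matrices $X_t$ and integers $0\le r_t\le\hat n$ such that (5) satisfies*

$$
\phi_t\succeq0,\qquad \operatorname{rank}\phi_t\le m+r_t-r_{t+1}. \tag{12}
$$

*Moreover, there are $h\ge0$ and a nonempty set $\mathcal U$ of words such that, whenever $u=p_{t-\tau}\cdots p_{t+h+\tau}$ lies in $\mathcal U$, the pair $(X_t,r_t)$ equals a pair $(X^u,r^u)$ that depends only on $u$. If $\mathbb P$ is an open interval and all coefficients are real-analytic, then $\mathcal U$ has full Lebesgue measure.*

*Proof.* Let $\mu_t$ be the dual state (3) of the model, and let $\hat c_t=\|\hat G_t^\top\mu_{t+1}+\hat H_t^\top\eta_t\|^2$. Let $V_t\subseteq\mathbb R^{n+\hat n}$ be the space of pairs $(\lambda_t,\mu_t)$ produced by finitely supported $\eta$. With $\Pi_t$ and $\hat\Pi_t$ the covariances of $x_t$ and $\hat x_t$, define on $V_t$

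$$
\Delta_t(\lambda,\mu)=\Pi_t[\lambda]-\hat\Pi_t[\mu].
$$

Equating the variances of $\sum_{s\ge t}\eta_s^\top y_s$ and $\sum_{s\ge t}\eta_s^\top\hat y_s$ gives

$$
\Delta_t(\lambda_t,\mu_t)=\sum_{s\ge t}\big(\hat c_s-c_s(\lambda_{s+1},\eta_s)\big). \tag{13}
$$

By observability, the projection of $V_t$ on its first component is onto $\mathbb R^n$. Let $\Theta_t$ be the orthogonal projector onto $\{\hat\Pi_t^{1/2}\mu:(0,\mu)\in V_t\}$, let $r_t$ be its rank, and put $\omega_t=\Theta_t\hat\Pi_t^{1/2}\mu$. On $V_t$, the vector $(I-\Theta_t)\hat\Pi_t^{1/2}\mu$ vanishes when $\lambda=0$, so it is a linear function of $\lambda$. Hence, there is a symmetric $X_t$ with

$$
\Delta_t(\lambda,\mu)=X_t[\lambda]-\|\omega_t\|^2 .
$$

Also, $(\lambda,\mu)\mapsto(\lambda,\omega_t)$ maps $V_t$ onto $\mathbb R^n\times\operatorname{im}\Theta_t$. Subtracting (13) at two consecutive times gives, on $V_{t+1}\times\mathbb R^{n_y}$,

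$$
\phi_t(\lambda_{t+1},\eta_t)+\|\omega_{t+1}\|^2=\|\omega_t\|^2+\hat c_t .
$$

The variables $\lambda_{t+1},\eta_t,\omega_{t+1}$ on the left can be chosen independently. The right side is a sum of $r_t+m$ squares of linear forms. This proves (12).

Let $d$ be the maximum of $\dim V_0$ over all trajectories. Let $V_t^h\subseteq V_t$ be the subspace produced by $\eta$ supported in $[t,t+h]$. Choose $h$ such that $\dim V_0^h=d$ for some trajectory. The space $V_t^h$ depends only on $u=p_{t-\tau}\cdots p_{t+h+\tau}$. By (13), so does the restriction of $\Delta_t$ to it.

Let $\mathcal U$ be the set of words for which $\dim V_t^h=d$. For these words, $V_t=V_t^h$. Now $X_t[\lambda]$ is the maximum of $\Delta_t(\lambda,\mu)$ over $\mu$ with $(\lambda,\mu)\in V_t$, and $r_t$ is the rank of $\Delta_t$ on the subspace $\lambda=0$. So both depend only on $u$. In the analytic case, the complement of $\mathcal U$ lies in the zero set of an analytic minor that is not identically zero. ∎

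**Lemma 5.** *Let (1) be regular. If $\phi_t\succeq0$, then $\Omega=C(p_t)X_tC(p_t)^\top+R(p_t)\succ0$ and*

$$
\operatorname{rank}\phi_t=n_y+\operatorname{rank}\big(\operatorname{Ric}_{p_t}(X_t)-X_{t+1}\big). \tag{14}
$$

*Moreover, each map $\operatorname{Ric}_\pi$ is injective on its domain.*

*Proof.* Suppose that $\Omega\eta=0$. As (6) is positive semi-definite, also $(S+AX_tC^\top)\eta=0$. With $z=X_tC^\top\eta$, these equations read $R\eta+Cz=0$ and $S\eta+Az=0$. Hence $\bar Az=0$, so $z=0$ and $\eta=0$. Thus $\Omega\succ0$, and (14) follows by taking the Schur complement in (6).

For injectivity, put $\Psi=C^\top R^{-1}C$. Then

$$
\operatorname{Ric}_\pi(X)=Q-SR^{-1}S^\top+\bar AY\bar A^\top,\qquad Y=X(I+\Psi X)^{-1}.
$$

Since $\bar A$ is invertible, $\operatorname{Ric}_\pi(X)$ determines $Y$, and $X=Y(I-\Psi Y)^{-1}$. ∎

*Proof of Thm. 2.* If (c) holds, then (6) with $X_t\equiv X$ is bounded, positive semi-definite, and of rank $n_y$. Factoring it gives static $\hat G,\hat H$ with $n_y$ columns, and (4) is unchanged. This proves (b), which implies (a).

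For the remaining claims, we first construct observable trajectories. While the free output is zero, the state evolves by the invertible matrices $\bar A$. So a nonzero state that is unobservable along a word is still nonzero at its end, and is detected by some continuation. Appending this continuation strictly reduces the unobservable subspace. After at most $n$ steps, we obtain a word $u_0$ that detects every nonzero state. For the same reason, every trajectory that ends in $u_0u_0\cdots$ is observable.

Take an equivalent stable model, a word $u\in\mathcal U$, and a letter $\pi$. Consider the two observable trajectories

$$
\cdots\,u\,u\,u_0u_0\cdots\qquad\text{and}\qquad\cdots\,u\,\pi\,u\,u_0u_0\cdots .
$$

In both, $(X_t,r_t)=(X^u,r^u)$ holds $\tau$ steps after the start of each displayed copy of $u$. Summing (12) between these two times shows that the average rank of $\phi_t$ is at most $m$. By (14), $m\ge n_y$.

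If $m=n_y$, then (14) forces $X_{t+1}=\operatorname{Ric}_{p_t}(X_t)$ between these times. Consequently, the value $X$ of $X_t$ just after the first copy of $u$ is the same in both trajectories, and does not depend on $\pi$. At the start of the second copy, the values are $X$ and $\operatorname{Ric}_\pi(X)$, respectively. The Riccati maps of the first $\tau$ letters of $u$ send both values to $X^u$. By injectivity, $\operatorname{Ric}_\pi(X)=X$. The inequality in (11) follows from Lem. 5. Hence, (a) implies (c). ∎

Combining Thms. 1 and 2 gives the exact number of channels.

**Corollary 1.** *Let $\mathbb P$ be finite and let (1) be stable and regular. The least number of channels of an equivalent stable model is $n_y$ if (11) has a common solution, and $n_y+1$ otherwise. It is attained by a static model. For Lebesgue-almost every regular choice of $(A(\pi),C(\pi),\Sigma(\pi))_{\pi\in\mathbb P}$, it equals $n_y+1$.*

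*Proof.* Only the last claim remains. For fixed $A,C,S,R$, equation (11) expresses all the matrices $Q(\pi)$ as smooth functions of a single symmetric matrix $X$. Since $|\mathbb P|\ge2$, these tuples form a null set. Fubini's theorem completes the proof. ∎

**Example 1.** Consider the scalar system

$$
x_{t+1}=\tfrac12x_t+p_tw_t^{[1]},\qquad y_t=x_t+w_t^{[2]},\qquad p_t\in\{1,2\}.
$$

Equation (11) reads $X-\frac{X}{4(1+X)}=\pi^2$, which cannot hold for both values of $\pi$. Hence, no stable single-noise model reproduces this output, however many states and however long a window it uses.

## V. Spectral Factorization and Infinite Scheduling Sets

Thm. 1 assumes that a noise model is already given and that $\mathbb P$ is finite. We examine these two assumptions in turn.

### A. Spectral factorization

Formula (4) also makes sense for an indefinite symmetric $\Sigma(\pi)$. It is then the switched analogue of a Popov function. The next result shows that uniform positivity is enough for it to be an output covariance.

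**Corollary 2.** *Let $\mathbb P$ be finite, $A$ stable, and $\Sigma(\pi)$ symmetric. Suppose that, for some $\varepsilon>0$, $\Lambda_p(\eta)\ge\varepsilon\sum_t\|\eta_t\|^2$ for all $p$ and all finitely supported $\eta$. Then there is a stable static model with $n_y+1$ channels whose output covariance is $\Lambda_p$ for every $p$.*

*Proof.* We first construct a storage function with finite memory, in the spirit of [11]. Let $c_t^\delta(\lambda,\eta)=c_t(\lambda,\eta)-\delta(\|\lambda\|^2+\|\eta\|^2)$. By stability, for small $\delta>0$ the hypothesis holds for $c^\delta$ with $\varepsilon/2$. Define

$$
Z_t[\lambda]=\min_{\eta}\sum_{s<t}c_s^\delta(\lambda_{s+1},\eta_s),
$$

where $(\eta_s)_{s<t}$ is square summable and (3) is run backwards from $\lambda_t=\lambda$. The cost has the form $\langle\eta,\mathcal M\eta\rangle+2\langle\eta,\mathcal B\lambda\rangle+\mathcal D[\lambda]$ with $\mathcal M\succeq\frac\varepsilon2I$. Hence, $Z_t=\mathcal D-\mathcal B^*\mathcal M^{-1}\mathcal B$.

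Give the set of pasts $(p_s)_{s<t}$ the product topology, in which it is compact. By uniform exponential stability, $\mathcal B$ and $\mathcal D$ are norm continuous, and $\mathcal M$ is bounded and strongly continuous. The uniform lower bound makes $\mathcal M^{-1}$ strongly continuous as well. So $Z_t$ is a continuous function of the past. It can therefore be approximated uniformly by a symmetric function $X_t$ of finitely many past letters.

By the definition of $Z_{t+1}$ as a minimum, the form (5) built from $Z$ is at least $\delta I$. For a close enough approximation, the form built from $X$ is positive semi-definite. Its square root, together with $A$ and $C$, defines a stable model with covariance $\Lambda_p$ that depends on finitely many past and present letters. Apply Lem. 1 and then Thm. 1. ∎

For $n_y=1$, this says that every such form is a sum of two squares of stable static switched systems. By Ex. 1, one square is not enough.

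### B. Infinite scheduling sets

Let $\mathbb P$ be a bounded subset of a Euclidean space, and let $\delta>0$ and $T\in\mathbb N$. Call $p$ *$(\delta,T)$-varying* if, for each $1\le q<n$, every interval of $T$ times contains a $t$ with $\|p_t-p_{t-q}\|\ge\delta$. On such trajectories, one extra channel still gives finite memory.

**Corollary 3.** *For stable (1) and such $\mathbb P$, $\delta$, and $T$, there is a stable model of order $2n-1$ with $n_y+1$ channels that has the output law of (1) along all $(\delta,T)$-varying trajectories. Its coefficients are possibly discontinuous functions of finitely many past and present scheduling values.*

*Proof.* Partition $\mathbb P$ into finitely many cells of diameter less than $\delta$, and apply the marking of Lem. 2 to the sequence of cells. Its quiet runs are shorter than $T$. So the cuts of the first kind have gaps between $n$ and $T+2n$, and each is known one step in advance. Use (8) between these cuts, with a shift register for the previous $n-1$ samples of $e''$. On windows that do not occur in a $(\delta,T)$-varying trajectory, set the coefficients of all noise samples in (8) to zero. The state matrix is bounded and block triangular, with diagonal blocks $A(p_t)$ and a nilpotent shift, so the model is stable. ∎

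For unrestricted scheduling on an interval, with analytic dependence, the conclusion of Thm. 1 can fail completely.

**Theorem 3.** *Let $\mathbb P=(0,1)$, and consider the stable, regular, affine system*

$$
x_{t+1}=w_t^{[1]},\qquad y_t=-x_t+w_t^{[1]}+p_tw_t^{[2]},
$$

*where $x_t,y_t,w_t^{[1]},w_t^{[2]}\in\mathbb R^n$. Every equivalent stable model with real-analytic coefficient functions has at least $2n=n+n_y$ channels, whatever its order and window.*

*Proof.* Every trajectory is observable, and $\lambda_t=-\eta_t$. In the variables $(\lambda_t,\lambda_{t+1})$, Lem. 4 gives

$$
\phi_t=\|\lambda_{t+1}-\lambda_t\|^2+p_t^2\|\lambda_t\|^2+X_t[\lambda_t]-X_{t+1}[\lambda_{t+1}]\ge0. \tag{15}
$$

Let $k$ be the length of the words in $\mathcal U$, and let $0<\delta<\frac12$. Take $u\in\mathcal U$ with all letters in $[\delta,2\delta]$. Place it so that $X_0=X^u$, and set all other scheduling values to $1/T$, for an integer $T\ge2$. Put $\lambda_t=(1-|t|/T)\lambda$ for $|t|\le T$. Summing (15) over $[-T,0)$, and separately over $[0,T)$, gives

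$$
|X^u[\lambda]|\le(2/T+4k\delta^2)\|\lambda\|^2 .
$$

Letting $T\to\infty$ shows that $\|X^u\|\le\kappa$, where $\kappa=4k\delta^2$.

Draw $\pi_1,\pi_2,\dots$ independently and uniformly from $[\delta,2\delta]$. Almost surely, all words $u=\pi_{i_1}\cdots\pi_{i_k}$ with $i_1<\dots<i_k$ lie in $\mathcal U$. Fix such a sequence. Partition the ball $\|X\|\le\kappa$ into finitely many sets of diameter at most $\delta^2/4$, and colour each $k$-element index set by the part containing $X^u$. By Ramsey's theorem [17], there is an infinite set of indices all of whose $k$-element subsets have the same colour.

Use this subsequence as $p_0,p_1,\dots$, with arbitrary earlier values. Then $\|X_t-X_{t+1}\|\le\delta^2/4$ for $t\ge\tau$. With $z=\lambda_{t+1}-\lambda_t$, (15) yields

$$
\phi_t\ge(1-\kappa)\|z\|^2-2\kappa\|z\|\|\lambda_t\|+\tfrac34\delta^2\|\lambda_t\|^2 .
$$

Since $k$ does not depend on $\delta$, we have $\kappa^2<\frac34\delta^2(1-\kappa)$ for small $\delta$. The right side is then positive definite, so $\operatorname{rank}\phi_t=2n$ for all $t\ge\tau$. Summing (12) over $T'$ steps gives $2nT'\le mT'+\hat n$ for every $T'$. Hence, $m\ge2n$. ∎

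On every finite subset of $(0,1)$, the same system needs at most $n+1$ channels, by Thm. 1.

## VI. Conclusion

For stable systems with finitely many scheduling values, general noise can always be represented exactly by a static model with one more noise channel than outputs. For regular systems, this channel can be removed only when the frozen Riccati equations share a solution, and then no additional states are needed. Additional states therefore do compensate for dynamic dependence, but almost always only together with one additional noise.

The order of the model in Thm. 1 can be very large, and we have not tried to minimize it. For a continuum of scheduling values, Thm. 3 uses analytic coefficients and a noise covariance that is not uniformly positive definite. Whether $n_y+1$ channels suffice for unrestricted scheduling when either feature is dropped remains open.

## Appendix: Static Realization of a Machine

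We prove Lem. 1. The construction is the usual one for weighted automata [13], and the stability argument is that of [14, Thm. 3.1].

For one column, take as state space a direct sum of copies of the register space, one for each control state. On each copy, let $\hat C(\pi)$ be the map emitted on reading $\pi$. Let $\hat A(\pi)$ apply the register update and place the result in the copy of the next control state. Let $z_0$ be the initial register, placed in the copy of the initial control state, and set

$$
\hat G(\pi)=\hat A(\pi)z_0,\qquad \hat H(\pi)=\hat C(\pi)z_0 .
$$

Connect the $m$ resulting systems in parallel. The impulse response from time $r$ to time $t$ is $W_p(t,r+\tau)$, taken as zero for $t<r+\tau$. Driving the model with the white noise $(e_{r+\tau})_{r\in\mathbb Z}$ therefore produces $\tilde y$.

For a word $u$, let $\hat A_u$ be the transition matrix along it. Restrict the model to the span of the columns of all $\hat A_u\hat G(\pi)$, and factor out the common kernel of all $\hat C(\pi)\hat A_u$. This preserves the impulse response. In the reduced model, finitely many of these columns span the state space, and finitely many of these output maps have trivial common kernel. Hence, $\|\hat A_u\|$ is at most a constant times the largest of finitely many terms

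$$
\|\hat C(\pi')\hat A_{u'}\hat A_u\hat A_{u''}\hat G(\pi'')\|,
$$

where $\pi',\pi'',u',u''$ range over a set that does not depend on $u$. Every word occurs in $\mathcal P$, so each term is the norm of a value of $W$ and decays exponentially in the length of $u$. Thus the reduced model is stable.

Finally, each output covariance of a stable model is a uniform limit of functions of finitely many letters. It is therefore continuous on $\mathbb P^{\mathbb Z}$ in the product topology. As $\mathcal P$ is dense, equality of the output laws on $\mathcal P$ implies equivalence. ∎
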